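# Coverability under Environment Assumptions: Ranks and Ackermann-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal coverability asks for a reactive system that can produce every word of a required output language. Without a correctness specification, Chatterjee and Piterman showed that the problem is in NP. We ask what happens when only inputs that satisfy an environment assumption may be used. The assumption mentions inputs only, and there is still no specification. We give two answers when both languages are given by deterministic safety automata without dead ends. First, coverability by finitely many systems is characterized by a linearly ordered invariant that refines entropy, and is decidable in polynomial time. Second, coverability by one system is Ackermann-complete, even over binary alphabets. Hence the problem of mapping one regular language onto another by a Mealy machine, shown decidable by Ginsburg and Hibbard in 1964, has no primitive recursive algorithm. When both languages are given by deterministic Büchi automata, coverability by one system is undecidable.

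## 1 Introduction

*Temporal coverability.* Classical synthesis bounds the behaviors of a system from above. Chatterjee and Piterman [CP18] proposed to bound them from below as well: every word of a given language should be the response to some input. For a deterministically presented language and no correctness specification, they characterized coverability by integer weights on an automaton, and obtained membership in NP.

*Environment assumptions.* One purpose of coverability in [CP18] is to exclude systems that succeed only because the environment violates its assumptions. Yet the definition counts every output, including those produced after such a violation. It is natural to count only the outputs produced on legal inputs. We study the simplest version of this question. The assumption is a language of inputs, and the system may answer any input with any output. Is there still a counting argument that decides coverability?

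*Motivating example.* Let the inputs be $\{1,2\}$ and let the required language be $\{a,b\}^*$. A system that renames $1$ to $a$ and $2$ to $b$ covers it. If the environment never sends two consecutive $2$s, there are too few legal inputs, and no system covers it.

Comparing growth rates is not enough in general. Let the legal inputs be $\{1,2,3\}^*4^*$ and the required outputs be $\{a,b,c\}^*\{d,e\}^*$. Both languages have $\Theta(3^n)$ words of length $n$. We shall see that no finite family of systems produces all the required outputs.

*Our results.* In the first two results, both languages are given by deterministic safety automata in which every state has a successor.

1. We assign to each automaton a *rank*, a finite sequence of spectral radii. Finitely many systems cover the required language if and only if its rank is lexicographically at most that of the assumption. This can be checked in polynomial time (Theorem 1 and Corollary 1).
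2. Deciding whether one system suffices is Ackermann-complete, even with two inputs and two outputs. The smallest such system has no primitive recursive size bound (Theorem 2 and Corollary 2).
3. If both languages consist of infinite words and are given by deterministic Büchi automata, the one-system problem is undecidable (Theorem 3).

*Coverability vs machine mappings.* Ginsburg and Hibbard [GH64] showed that it is decidable whether some Mealy machine maps a given regular language onto another. This already gives decidability of finite-state covering in the setting of Theorem 2. We know of no earlier classification of its complexity, and our contribution to that theorem is the lower bound.

The reduction borrows several ideas. Generating an Ackermannian budget by nested loops comes from [MM81, Urq99, Sch10]. Using branching to check that no resources were lost comes from the Tower-hardness proof for branching vector addition systems [LS15]. Guessing a space bound under a liveness condition comes from [May03]. Our setting has neither resets nor any constraint relating inputs to outputs. We use ranks to tell resources apart, and we check them by restarting the whole simulation on side branches.

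*Coverability vs Lipschitz images.* A system is a 1-Lipschitz map on infinite words. Balka and Keleti [BK24] showed that a compact ultrametric space has a Lipschitz map onto every compact space whose upper box dimension is smaller than its Hausdorff dimension. Lipschitz surjections between self-similar sets are studied there and by Gáspár [Gás26], who works with strongly connected graphs. For strongly connected graphs of equal entropy, our main tool is Furstenberg's matrix lemma from symbolic dynamics [Par77, LM95], and we claim no novelty for that case. Theorem 1 handles arbitrary arrangements of components, where those of smaller entropy also matter.

## 2 Background

**Automata and Systems.** A *safety automaton* is a deterministic finite automaton with a partial transition function and all states accepting. We always require every state to have an outgoing transition. The assumption is a safety automaton $\mathcal E$ over inputs $\Upsilon$, with initial state $s_0$. The required language is given by a safety automaton $\mathcal D$ over outputs $\Sigma$, with initial state $q_0$.

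A *system* is a map $f:\Upsilon^*\to\Sigma^*$ that preserves lengths and prefixes. This is the labeled tree of [CP18] without its root label. A system is *finite-state* if a Mealy machine computes it.

**Definition 1.** Covering under an Assumption. *The automaton $\mathcal D$ is coverable by $N$ systems under $\mathcal E$ if there are systems $f_1,\dots,f_N$ with $L(\mathcal D)\subseteq\bigcup_i f_i(L(\mathcal E))$. For $N=1$ we say that $\mathcal D$ is coverable under $\mathcal E$.*

**Trees and Tokens.** Letters play no role in this definition, so we regard the two automata as one directed multigraph. We write $q_e$ for the target of an edge $e$, and $\Delta$ for the largest out-degree.

Let $T_s$ be the tree of finite paths from a state $s$. For a finite multiset $x$ of states, whose elements we call *tokens*, let $T_x$ be the forest with one tree for each token. We say that $x$ *covers* $q$ if there is a partial map from $T_x$ onto $T_q$ whose domain is closed under parents, and which sends roots to the root and children to children. Thus $\mathcal D$ is coverable by $N$ systems under $\mathcal E$ exactly when $Ns_0$ covers $q_0$.

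Let $x^+$ be the multiset obtained by replacing each token by the targets of all its edges. A *division* of $x$ at $q$ gives a multiset $x_e$ to every edge $e$ leaving $q$, with $\sum_e x_e\le x^+$.

**Lemma 1.**

(a) *If $x$ covers $q$, then there is a division in which every $x_e$ covers $q_e$.*

(b) *Let $R$ be a set of pairs $(q,x)$ with $x\neq0$. Suppose that every pair in $R$ has a division such that, for every $e$, either $(q_e,x_e)\in R$ or $x_e$ covers $q_e$. Then $x$ covers $q$ for all $(q,x)\in R$.*

(c) *Covering is preserved by adding tokens, and by replacing a token $s$ with a token that covers $s$.*

*Proof.* For (a), take the nodes mapped to each child of the root. For (b), build the map level by level from the divisions. For (c), ignore the added tokens or compose the two maps. ∎

If $R$ in (b) is finite and only the first alternative is used, the map is finite-state. Its memory is a pair in $R$ together with the index of a token in that pair.

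**Components.** For a strongly connected component $C$, let $A_C$ be its adjacency matrix and $\rho(C)$ the spectral radius of $A_C$. A single state without a loop has radius $0$. Every other component has radius at least $1$, and satisfies the following Perron–Frobenius facts [Sen81].

- $A_C$ has positive left and right eigenvectors for $\rho(C)$.
- $\sum_n\rho(C)^{-n}(A_C^n)_{q,q'}=\infty$ for all $q,q'\in C$.
- $C$ splits into classes $C_0,\dots,C_{\pi-1}$ such that inner edges lead from $C_i$ to $C_{i+1\bmod\pi}$. For every state of $C$ and every class, there is an $n$ such that all states of the class are reachable from that state in exactly $n$ steps.

**Ackermannian Complexity.** Let $\mathrm{Ack}_1(n)=2n$, let $\mathrm{Ack}_{i+1}(n)$ be the $n$-fold iterate of $\mathrm{Ack}_i$ at $1$, and let $\mathrm{Ack}(n)=\mathrm{Ack}_n(n)$. The class Ackermann consists of the problems decidable in time $\mathrm{Ack}(p(n))$ for a primitive recursive $p$. Completeness refers to primitive recursive reductions, and the class is unchanged by an elementary increase in running time [Sch16].

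## 3 Covering by Finitely Many Systems

We order finite sequences of reals lexicographically, with a proper prefix smaller than its extensions. An *exit* of a component is an edge that leaves it.

**Definition 2.** Rank. *Ranks are defined from the bottom components upward. The exit rank of $C$ is the largest rank $r$ of a target of an exit of $C$, or the empty sequence if $C$ has no exit. For $q\in C$ we set*

$$
\operatorname{rk}(q)=\begin{cases}(\rho(C),r)&\text{if $r$ is empty or $\rho(C)$ is at least the first entry of $r$,}\\ r&\text{otherwise.}\end{cases}
$$

Here $(\rho(C),r)$ is $r$ with $\rho(C)$ prepended. A rank is a nonempty, non-increasing sequence whose first entry is the largest reachable radius. Ranks do not increase along edges, and every state has a successor of its own rank.

In the motivating example, $\{1,2,3\}^*4^*$ has rank $(3,1)$ and $\{a,b,c\}^*\{d,e\}^*$ has rank $(3,2)$. An unconstrained environment has rank $(|\Upsilon|)$.

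**Theorem 1.** *Some multiple of $s$ covers $q$ if and only if $\operatorname{rk}(s)\ge\operatorname{rk}(q)$. Moreover, every multiset that covers $q$ contains a token of rank at least $\operatorname{rk}(q)$.*

*Proof.* Both directions are by induction on the component $C$ of $q$, bottom components first. Let $r$ be the exit rank of $C$.

$\Leftarrow$ Let $Z$ be the set of states outside $C$ that are reachable from $C$. By induction and the pigeonhole principle, there is an $N_0\geq1$ such that any $N_0$ tokens of rank at least $r$ cover any state of $Z$.

Write $\operatorname{rk}(s)=(\lambda,r')$. Then $s$ reaches a component $B$ of radius $\lambda$ and exit rank $r'$. Put $\mu=\rho(C)$. We have $\mu\le\lambda$. If $\mu=\lambda$, then $\operatorname{rk}(q)=(\lambda,r)$, so $r'\ge r$.

Following Furstenberg's argument, we find a positive integer $C\times B$ matrix $F$ such that

$$
A_CF=FA_B\ \text{ if }\mu=\lambda,\qquad A_CF<FA_B\ \text{ in every entry if }\mu<\lambda .
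$$

The product of a positive right eigenvector of $A_C$ and a positive left eigenvector of $A_B$ is a real solution. The constraints are linear with integer coefficients, so there is a positive rational solution, which we scale.

Let $B_0,\dots,B_{\pi-1}$ be the classes of $B$. If $r'$ is nonempty, number them so that an exit to a state of rank $r'$ starts in $B_0$. For $c\in C$, let $F_{c,i}$ be row $c$ of $F$ restricted to $B_i$, viewed as a multiset. With indices modulo $\pi$,

$$
\sum_{e\text{ from }c,\ q_e\in C}F_{q_e,i+1}\ \le\ F_{c,i}^+ . \tag{1}
$$

We claim that a multiple of $F_{c,0}$ covers $c$, for every $c\in C$. If $Z$ is empty, this follows from (1) and Lemma 1(b).

Suppose $Z$ is nonempty. For $i=0$, inequality (1) leaves an unused token of rank at least $r$. It is a token of $B$ if $\mu<\lambda$, and the target of the chosen exit if $\mu=\lambda$. Put $N=N_0\Delta^\pi$, and let $R$ consist of

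- the pairs $(c,NF_{c,0})$, and
- the pairs $(c,NF_{c,i}+y)$ with $0<i<\pi$, where $y$ consists of $N_0\Delta^{\pi-i}$ tokens of rank at least $r$.

At a pair with index $i$, give $NF_{q_e,i+1}$ to each edge $e$ that stays in $C$. At least $N_0\Delta^{\pi-i}$ children of rank at least $r$ remain. For $i>0$ this is because each token of $y$ has a child of its own rank. Give $N_0\Delta^{\pi-i-1}$ of these children to every exit and, unless $i=\pi-1$, to every inner edge. Each exit is covered and each inner edge leads to a pair in $R$. Lemma 1(b) proves the claim.

Finally, choose $n$ such that all states of $B_0$ are reachable from $s$ in exactly $n$ steps. Every node at depth $n$ of $T_q$ has its state in $C\cup Z$, so it is covered by a multiset over $B_0$. For each such node and each token of that multiset, take a fresh copy of $T_s$, and map a path of length $n$ leading to the token onto the path leading to the node. These finitely many copies cover $q$.

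$\Rightarrow$ We prove the second statement. Suppose that $x$ covers $q$ and all its tokens have rank below $\operatorname{rk}(q)$. Then so do all states reachable from $x$. For a node $u$ of $T_q$, let $x_u$ be the multiset of the states of the nodes mapped to $u$. It covers the state of $u$.

If $\operatorname{rk}(q)=r$, the induction hypothesis at an exit of rank $r$ gives a contradiction. So $\operatorname{rk}(q)=(\lambda,r)$ with $\lambda=\rho(C)$. If $r$ is empty, all components reachable from $x$ have radius below $\lambda$. Then $T_x$ has $o(\lambda^n)$ nodes at depth $n$ while $T_q$ has $\Omega(\lambda^n)$, again a contradiction.

So $r$ is nonempty. Let $H$ be the set of states reachable from $x$ that have rank at least $r$. Components in $H$ have radius at most $\lambda$. Those of radius $\lambda$ have no exit into $H$, since their rank is below $(\lambda,r)$.

We define a weight $w$ on the states reachable from $x$. It is positive on $H$, zero elsewhere, and satisfies $w(s^+)\le\lambda w(s)$, where weights add over multisets. On a component of $H$ of radius $\lambda$, take a positive right eigenvector. On the other components $B$ of $H$, proceed upward and set

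$$
w|_B=\sum_{n\ge0}\lambda^{-n-1}A_B^n\,b,
$$

where $b(s)$ is one plus the total weight of the targets of the exits from $s$. Scale $w$ so that $w\ge1$ on $H$.

Let $m_n$ be $\lambda^{-n}$ times the sum of $w(x_u)$ over the nodes $u$ at depth $n$ whose state is in $C$. Let $c\in C$ have an exit to a state of rank $r$. By induction, whenever $u$ has state $c$, the child along this exit receives a token of $H$. Therefore

$$
0\le m_{n+1}\le m_n-\lambda^{-n-1}(A_C^n)_{q,c}.
$$

The subtracted terms have an infinite sum, a contradiction. ∎

In the next statement, infinite words whose longest common prefix has length $n$ are at distance $2^{-n}$.

**Corollary 1.** *$\mathcal D$ is coverable by finitely many systems under $\mathcal E$ if and only if $\operatorname{rk}(s_0)\ge\operatorname{rk}(q_0)$, and this is decidable in polynomial time. If $L(\mathcal E)$ grows exponentially, the same inequality characterizes the existence of a Lipschitz map from the infinite words of $\mathcal E$ onto those of $\mathcal D$.*

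The proof is in Appendix A.

## 4 Covering by One System

Ranks ignore how many tokens are available. With one system the exact numbers matter, and they can encode computations.

**Theorem 2.** *Given safety automata $\mathcal E$ and $\mathcal D$, deciding whether $\mathcal D$ is coverable under $\mathcal E$ is Ackermann-complete. Hardness holds for $|\Upsilon|=|\Sigma|=2$. If a covering system exists, then a finite-state one exists.*

We first show that covering can simulate a game on counters. We then make this game check a computation when given enough tokens, and finally we supply the tokens.

### 4.1 Token Programs

Fix *types* $1<\dots<m$. For multisets of types, write $x\sqsubseteq y$ if, for every $t$, the multiset $y$ has at least as many tokens of type $\ge t$ as $x$ does. Equivalently, there is an injection from $x$ to $y$ that lowers no type. We say that $y$ *pays* $a$ if $a\sqsubseteq y$ and the two have the same size.

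A *token program* has finitely many states, each with a finite nonempty set of rules. A rule $(a,g;p_1,\dots,p_k)$ has a *price* $a\in\mathbb N^m$, a *gain* $g\in\mathbb N^m$, and $k\ge1$ successor states. At a position $(p,x)$, Builder chooses a rule of $p$ and multisets satisfying

$$
y+x_1+\dots+x_k\le4x+g,\qquad y\text{ pays }a. \tag{2}
$$

Spoiler then chooses the next position $(p_i,x_i)$. A position is *winning* if Builder can keep moving forever.

We write $p\xrightarrow{a,\,g}p'$ for the rule $(4a,4g;p',p',p',p')$ of $p$. When $x+g\ge a$, Builder can play it *evenly*, making all four successors $(p',x-a+g)$. Builder may also split unevenly or overpay, and the proofs must allow for both.

**Lemma 2.** *From a token program and a state $p_0$ one can construct, in elementary time, safety automata $\mathcal E$ and $\mathcal D$ over binary alphabets such that $(p_0,0)$ is winning if and only if $\mathcal D$ is coverable under $\mathcal E$.*

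*Proof.* Add a program state $\top$ with the single rule $(0,0;\top)$. All its positions are winning. Let $M$ exceed all entries of prices and gains. Let $K\ge3$ bound the number of rules of a state and the number of successors of a rule. Write $\mathbf 1$ for the multiset with one token of each type.

Both automata contain copies of the following states, for $1\le t\le m$.

- A *comb* $z_t$, with one loop and, if $t>1$, an edge to $z_{t-1}$.
- A *type state* $t$, with two loops and an edge to $z_t$.

The rank of $t$ is $(2,1,\dots,1)$ with $t$ ones. If $t'\ge t$, then $T_{t'}$ contains a copy of $T_t$ with the same root, so $t'$ covers $t$. Conversely, by Theorem 1, a multiset of types and combs that covers $t$ contains a type $t'\ge t$.

The automaton $\mathcal E$ has three more states, of which $c$ is initial:

$$
c^+=d+(K-1)j,\qquad d^+=Kc+M\mathbf 1,\qquad j^+=Kj+2M\mathbf 1 .
$$

The automaton $\mathcal D$ has a state for every program state and every rule, with $p_0$ initial.

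- A program state has $K$ edges to its rules, at least one to each.
- A rule $(a,g;p_1,\dots,p_k)$ has edges to $p_1,\dots,p_k$, and $K-k$ edges to $\top$. It also has one edge to each token of $M\mathbf 1-g+a$.

Call $c$, $d$, $j$, the program states and the rules *skeleton* states. Their trees have at least $K^n$ nodes at depth $n$, while all other trees have $O(2^n)$. So a multiset that covers a skeleton state contains a skeleton token. By Lemma 1(b), $j$ alone covers every program state and every rule.

We prove two implications. If $(p,x)$ is winning, then $c+x$ covers $p$. If $c+x$ together with some combs covers $p$, then $(p,x)$ is winning.

$\Rightarrow$ Take a move (2) whose successors are all winning. At $p$, give $d+2x$ to an edge leading to the chosen rule, and $j$ to every other edge. At that rule, give $c+x_i$ to $p_i$, and $c$ to each of the $K-k$ added edges. Cover the edges into type states with the tokens $M\mathbf 1-g+y$. By (2) this is a division, and Lemma 1(b) applies.

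$\Leftarrow$ Let $W$ be the set of positions $(p,x)$ such that $c+x$ and some combs cover $p$. It suffices to find, at each position of $W$, a move with all successors in $W$.

Each of the $K$ edges of $p$ needs a skeleton token, and exactly $K$ are available. Hence some rule is covered by $d+2x$ and combs. At that rule, each of the $K$ skeleton edges receives exactly one $c$. So $p_i$ receives $c+x_i'$ and combs, with $(p_i,x_i')\in W$. Each edge into a type state receives a token of at least that type. Thus

$$
(M\mathbf 1-g+a)+\sum_ix_i'\ \sqsubseteq\ 4x+M\mathbf 1,
\qquad\text{that is,}\qquad a+\sum_ix_i'\sqsubseteq4x+g .
$$

An injection witnessing the last relation gives a move (2) with $x_i'\sqsubseteq x_i$. By Lemma 1(c), every $(p_i,x_i)$ is in $W$.

It remains to make the alphabets binary. Choose $\kappa$ with $2^\kappa\ge\Delta$. Replace the edges leaving each state by a tree of out-degree at most two, with one leaf at depth $2\kappa$ for each edge. In $\mathcal E$ this tree branches only in its first $\kappa$ levels, and in $\mathcal D$ only in its last $\kappa$ levels. A cover of the new trees restricts to a cover of the old ones. A cover of the old trees extends to the new ones, because in each block the input edge is known before the output has to branch. ∎

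### 4.2 Checking a Computation

A *queue machine* has finitely many states, symbols $0,\dots,\ell$, and a partial transition function $\delta$. If $\delta(p,\gamma)=(p',\gamma')$, it moves from $(p,\gamma w)$ to $(p',w\gamma')$, so the queue keeps its length.

We use machines in a *normal form*. There are states $\mathit{start}$ and $\mathit{wait}$ whose only transitions are

$$
\delta(\mathit{start},0)=(\mathit{wait},1),\qquad\delta(\mathit{wait},0)=(\mathit{wait},0),\qquad\delta(\mathit{wait},1)=(p_*,2),
$$

where $p_*$ is a third state. No other transition enters $\mathit{start}$ or $\mathit{wait}$, or reads or writes $1$. Every state has a transition, if necessary on a symbol that is never written.

From a deterministic Turing machine with a one-sided tape and a built-in input, we obtain a normal queue machine by the usual simulation on a circular tape, with $2$ as the end marker. It simulates one step per pass and ticks one more cell on each pass. It gets stuck on rejection or when the cells run out, and it runs forever after acceptance. Therefore:

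- if the Turing machine accepts within $t$ steps, the queue machine runs forever from $(\mathit{start},0^{t+3})$;
- if the Turing machine does not accept, the queue machine gets stuck from $(\mathit{start},0^n)$ for every $n\ge1$.

We turn a normal queue machine into a token program with types $\tau_0>\tau_1>\dots>\tau_\ell$. Let $\langle\gamma\rangle$ denote $4^\gamma$ tokens of type $\tau_\gamma$. The program has the states of the machine, and a state $\mathit{toll}_\gamma$ for each symbol. For $\gamma\ne0$, put $\bar\gamma=0$ and $\mathit{next}_\gamma=\mathit{start}$. Put $\bar0=1$ and $\mathit{next}_0=\mathit{toll}_1$. The rules are the following.

- *Step.* If $\delta(p,\gamma)=(p',\gamma')$, then $p$ has the rule $(3\langle0\rangle,3\langle\gamma'\rangle;\ p',\mathit{toll}_\gamma,\mathit{toll}_\gamma,\mathit{toll}_\gamma)$.
- *Convert.* $\mathit{toll}_\gamma\xrightarrow{\langle\gamma\rangle,\ 2\langle\bar\gamma\rangle}\mathit{toll}_\gamma$.
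- *Leave.* $\mathit{toll}_\gamma$ has a rule with no price, no gain, and eight successors $\mathit{next}_\gamma$.

Intuitively, a toll restarts the program, so it costs as much as the entire simulation. Tokens of type $\tau_\gamma$ count in full at $\mathit{toll}_\gamma$, and all others lose half their value. With the smallest sufficient budget, Builder cannot afford any loss.

**Lemma 3.** (a) *If the machine runs forever from $(\mathit{start},0^n)$, then $(\mathit{start},x)$ is winning for all $x\ge4^n\langle0\rangle$.*

(b) *If some $(\mathit{start},x)$ is winning, then the machine runs forever from $(\mathit{start},0^n)$ for some $n\ge1$.*

*Proof.* Encode a queue $w=w_1\cdots w_n$ by

$$
[w]=\langle0\rangle+3\sum_{i=1}^n4^{n-i}\langle w_i\rangle .
$$

Then $[0^n]=4^n\langle0\rangle$. For $|w|=n-1$ we have

$$
4[\gamma w]+3\langle\gamma'\rangle=3\langle0\rangle+[w\gamma']+3\cdot4^n\langle\gamma\rangle. \tag{3}
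$$

(a) Builder discards any surplus and follows the machine using (3), giving $4^n\langle\gamma\rangle$ to each toll. At a toll, Builder converts evenly until the tokens are $2\cdot4^n\langle\bar\gamma\rangle$. Builder then leaves, giving $4^n\langle\bar\gamma\rangle$ to each of the eight successors. After at most two tolls the position is $(\mathit{start},[0^n])$, and the strategy begins again.

(b) Let $v(\tau_\gamma)=4^{-\gamma}$. Let $v_\gamma$ equal $v$ on $\tau_\gamma$ and $v/2$ on the other types. All these functions are strictly increasing in the type, and we extend them additively. The *value* of a position with tokens $x$ is $v_\gamma(x)$ at $\mathit{toll}_\gamma$, and $v(x)$ at a machine state.

By (2), the total value $S$ of the successors of a move satisfies

$$
\begin{aligned}
\text{Step:}\quad&S\le\textstyle\sum_iv(x_i)\le4v(x)+3-v(y)\le4v(x),\\
\text{Convert:}\quad&S\le4v_\gamma(x)+4-v_\gamma(y)\le4v_\gamma(x),\\
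\text{Leave:}\quad&S\le\textstyle\sum_iv(x_i)\le4v(x)\le8v_\gamma(x).
\end{aligned}
$$

So the average value of the successors never exceeds the current value.

Values lie in a discrete set. Let $V$ be the least value of any winning position, and call winning positions of value $V$ *tight*. At every tight position, fix a move whose successors are all winning. These successors must be tight, and all the inequalities above must be equalities. Hence:

1. the price is paid exactly and no token is discarded;
2. a step reading $\gamma$ gives only tokens $\tau_\gamma$ to its tolls;
3. Builder leaves $\mathit{toll}_\gamma$ only when no token $\tau_\gamma$ remains.

*The position $(\mathit{start},V\langle0\rangle)$ is tight.* By property 1, a conversion at a tight position of $\mathit{toll}_\gamma$ has a successor with fewer tokens $\tau_\gamma$. Following such successors, we eventually reach a tight position at $\mathit{next}_\gamma$. If we began with only tokens $\tau_\gamma$, then by property 3 we arrive with only tokens $\tau_{\bar\gamma}$.

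Thus every tight position leads to a tight position at a machine state. From there, enter a toll. By property 2, passing through at most two tolls brings us to $\mathit{start}$ with only tokens $\tau_0$, as claimed.

*The value $V$ is a power of four.* From $x_0=V\langle0\rangle$, always follow the first successor. We get an infinite sequence of steps, where step $i\geq 0$ reads $\gamma_i$ and writes $\gamma_i'$. By properties 1 and 2, the successive multisets satisfy

$$
x_{i+1}=4x_i+3\langle\gamma_i'\rangle-3\langle0\rangle-3V\langle\gamma_i\rangle. \tag{4}
$$

Let $u_i\in[0,V]$ be the value of the tokens $\tau_1$ in $x_i$. By the normal form, $u_1=3$, the symbol $1$ is never written again, and it is read at most once. Every later step that does not read it multiplies $u_i$ by four. As $u_i$ is bounded, some step $n\ge1$ reads it. For the same reason, $u_{n+1}=3\cdot4^n-3V$ is zero. So $V=4^n$ and $x_0=[0^n]$.

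*The simulation is faithful.* Suppose that after $i$ steps the machine and the program are in the same state, the queue is $\gamma w$, and $x_i=[\gamma w]$. By (3) and (4),

$$
x_{i+1}=[w\gamma_i']+3\cdot4^n\bigl(\langle\gamma\rangle-\langle\gamma_i\rangle\bigr).
$$

The code $[w\gamma_i']$ has total value $4^n$. If $\gamma_i\ne\gamma$, the number of tokens $\tau_{\gamma_i}$ would therefore be negative. Hence step $i$ is the true transition of the machine, and $x_{i+1}=[w\gamma_i']$. By induction the machine runs forever. ∎

### 4.3 Supplying the Tokens

Fix $h\ge1$. Put $\alpha_0=\tau_0$, and add higher types $\alpha_1<\dots<\alpha_h$. Add states $\mathit{init}$, $\mathit{load}_0,\dots,\mathit{load}_h$ and $\mathit{run}_1,\dots,\mathit{run}_h$, and let $\mathit{run}_{h+1}$ stand for $\mathit{start}$. The new rules, for $1\le i\le h$, are

$$
\begin{array}{ll}
\mathit{init}\xrightarrow{0,\ 2h\alpha_0}\mathit{load}_h,&\qquad\mathit{load}_0\xrightarrow{0,\ 2\alpha_0}\mathit{run}_1,\\[2pt]
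\mathit{load}_i\xrightarrow{2\alpha_0,\ \alpha_i}\mathit{load}_i,&\qquad\mathit{load}_i\xrightarrow{0,\ 0}\mathit{run}_i,\\[2pt]
\mathit{run}_i\xrightarrow{\alpha_i,\ 2\alpha_0}\mathit{load}_{i-1},&\qquad\mathit{run}_i\xrightarrow{0,\ 0}\mathit{run}_{i+1}.
\end{array}
$$

Lemma 3(b) remains true with the new types. Indeed, lowering all of them to $\tau_0$ keeps every move of Section 4.2 legal.

**Lemma 4.** (a) *From $(\mathit{init},0)$, Builder can force a position $(\mathit{start},N\langle0\rangle)$ with $N\ge\mathrm{Ack}(h)$.*

(b) *From $(\mathit{init},0)$, Spoiler can force the play to reach $\mathit{start}$ or to leave Builder without a move.*

*Proof.* (a) Builder plays evenly, and takes the rule with a nonzero price whenever it can be paid exactly. Define $G_0(n)=n+1$, and let $G_i(n)$ be the $n$-fold iterate of $b\mapsto G_{i-1}(b+1)$ at $0$.

Suppose the play enters $\mathit{load}_i$ with $2n$ tokens $\alpha_0$ and no tokens $\alpha_1,\dots,\alpha_i$. By induction on $i$, it reaches $\mathit{run}_{i+1}$ with $2G_i(n)$ tokens $\alpha_0$ and all other counts unchanged. We have $G_1(n)=2n$, and a second induction gives $G_i(n)\ge\mathrm{Ack}_i(n)$ for $i,n\ge1$. Take $i=n=h$.

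(b) Let $n_i$ be the number of tokens $\alpha_i$ in $x$. Define vectors of length $2h+2$, padded with zeros, by

$$
\begin{aligned}
\Phi(\mathit{run}_i,x)&=(1,n_h,\ \dots,\ 1,n_{i+1},\ 1,n_i,\ 0,\dots),\\
\Phi(\mathit{load}_i,x)&=(1,n_h,\ \dots,\ 1,n_{i+1},\ 2,\,n_i+\dots+n_0,\ 0,\dots),
\end{aligned}
$$

and $\Phi(\mathit{start},x)=0$.

Consider a move from $p\in\{\mathit{load}_i,\mathit{run}_i\}$ to $p'$, and let $\tilde x$ be the average of its four successor multisets. We claim that $\Phi(p',\tilde x)<\Phi(p,x)$ lexicographically. No token above $\alpha_i$ is gained, so the claim holds if such a token is used as payment. Otherwise the first $2(h-i)$ entries do not increase, and the next pair of entries decreases:

- the loop on $\mathit{load}_i$ decreases $n_i+\dots+n_0$;
- the rule from $\mathit{run}_i$ to $\mathit{load}_{i-1}$ decreases $n_i$;
- each remaining rule decreases the first entry of the pair.

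Since $\Phi(p',\cdot)$ is affine, the least of the four successor vectors is at most $\Phi(p',\tilde x)$. Spoiler chooses that successor. The lexicographic order on $\mathbb N^{2h+2}$ is well-founded, so the play cannot stay in the new states forever. ∎

*Proof of Theorem 2.* For hardness, take a Turing machine and an input of length $n$ on which it halts within $t=\mathrm{Ack}(p(n))$ steps, where $p$ is primitive recursive. Choose $h$, primitive recursively in $n$, such that $\mathrm{Ack}(h)\ge4^{t+3}$. Build the program above.

If the machine accepts, then $(\mathit{init},0)$ is winning by Lemmas 4(a) and 3(a). If it does not, then no position at $\mathit{start}$ is winning by Lemma 3(b), so $(\mathit{init},0)$ is losing by Lemma 4(b). Lemma 2 completes the reduction.

For membership, consider the following game from $(q_0,s_0)$. At $(q,x)$, Builder chooses a division into nonempty multisets, and loses if there is none. Spoiler chooses the next pair $(q_e,x_e)$. Builder wins on reaching a pair $(q,x)$ such that some earlier pair $(q,x')$ has $x'\le x$.

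By Dickson's lemma every play is finite. After $i$ rounds there are at most $\Delta^i$ tokens. The length function theorem for Dickson's lemma bounds such sequences without an increasing pair by $\mathrm{Ack}(p(|\mathcal E|+|\mathcal D|))$, for a primitive recursive $p$ [FFSS11; Sch16, Section 3.2]. Exhaustive search therefore solves the game within the class Ackermann.

If $s_0$ covers $q_0$, Lemma 1(a) gives Builder a winning strategy. Conversely, take a winning strategy and let $R$ be the finite set of pairs at its non-final positions. Whenever a division leads to a final pair $(q,x)$, reduce $x$ to the earlier multiset $x'$. Then $R$ satisfies Lemma 1(b) using only the first alternative, and so yields a finite-state covering system. ∎

**Corollary 2.** *No primitive recursive function of $|\mathcal E|+|\mathcal D|$ bounds the size of a smallest covering Mealy machine. Deciding whether a Mealy machine maps one regular language onto another is Ackermann-hard, even for prefix-closed binary languages given by deterministic automata.*

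The proof is in Appendix B.

## 5 Coverability with Büchi Conditions

A system extends to infinite words. For safety automata, König's lemma shows that covering the finite words is the same as covering the infinite ones. We now allow liveness conditions in both languages.

**Theorem 3.** *Given deterministic Büchi automata for $X,Y\subseteq\{0,1\}^\omega$, it is undecidable whether some system $f$ satisfies $f(X)\supseteq Y$. The same holds if $f$ must be finite-state.*

*Proof.* Given a Turing machine, take the program of Section 4.2. Add a state $\mathit{gen}$ with a *loop* rule $\mathit{gen}\xrightarrow{0,\ \langle0\rangle}\mathit{gen}$ and a *stop* rule $\mathit{gen}\xrightarrow{0,\ 0}\mathit{start}$. Construct $\mathcal E$ and $\mathcal D$ as in Lemma 2, with $p_0=\mathit{gen}$. We argue before the binary encoding, which transfers paths and covers in both directions.

Let $X$ consist of the infinite paths of $\mathcal E$ that visit $j$ or a comb. Call a path of $\mathcal D$ *idle* if it stays forever in $\mathit{gen}$ and its loop rule. Let $Y$ consist of the idle paths and the infinite paths that visit a comb. Both sets are recognized by deterministic Büchi automata.

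Suppose the Turing machine accepts. Builder loops evenly $4^n$ times, for a suitable $n$, then stops and follows Lemma 3(a). This strategy visits finitely many positions and pays every price exactly. The cover built in Lemma 2 is therefore finite-state. In it, every edge into a type state receives one token of that same type, whose tree we map by the identity. So every path that visits a comb has a preimage that visits a comb. An idle path receives $j$ when Builder stops, if not earlier, and keeps a token $j$ from then on. Hence $f(X)\supseteq Y$.

Suppose the Turing machine does not accept, and that $f(X)\supseteq Y$ for some system $f$. Every node of $T_{\mathit{gen}}$ lies on a path of $Y$, so $f$ induces a cover. Both trees have $K^n$ skeleton nodes at depth $n$. Hence each skeleton node of $T_{\mathit{gen}}$ has exactly one skeleton preimage.

Consider a node $\mathit{gen}$ whose skeleton preimage is $c$. The child $d$ cannot be mapped to the stop rule. Otherwise $\mathit{start}$ would be covered by $c$, types and combs, contradicting the proof of Lemma 2 and Lemma 3(b). So $d$ is mapped to a loop rule, whose four successors $\mathit{gen}$ again have skeleton preimage $c$.

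There are thus uncountably many idle paths none of whose nodes has a preimage $j$. Each of them must be the image of a path that visits a comb. Only countably many paths visit a comb, a contradiction. ∎

## 6 Conclusions and Future Work

For safety automata without dead ends, an assumption on the inputs separates two forms of coverability. A counting argument decides in polynomial time whether finitely many systems suffice. Whether one system suffices is Ackermann-complete.

Our lower bound uses environments with many distinct ranks, whereas the unconstrained environment of [CP18] has only one. What is the complexity when the environment is strongly connected, or has a fixed number of ranks? Theorem 3 uses liveness in both languages. Is coverability decidable for a Büchi assumption and a required safety language?

## References

- [BK24] R. Balka, T. Keleti. Lipschitz images and dimensions. *Adv. Math.*, 2024. arXiv:2308.02639.
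- [BPR06] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
- [CP18] K. Chatterjee, N. Piterman. Coverability: realizability lower bounds. arXiv:1804.03454, 2018.
- [FFSS11] D. Figueira, S. Figueira, S. Schmitz, Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. *LICS*, 2011.
- [Gás26] A. Gáspár. Lipschitz surjections between self-similar sets. arXiv:2608.16471, 2026.
- [GH64] S. Ginsburg, T. N. Hibbard. Solvability of machine mappings of regular sets to regular sets. *J. ACM* 11, 1964.
- [LM95] D. Lind, B. Marcus. *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press, 1995.
- [LS15] R. Lazić, S. Schmitz. Non-elementary complexities for branching VASS, MELL, and extensions. *ACM Trans. Comput. Log.* 16, 2015.
- [May03] R. Mayr. Undecidable problems in unreliable computations. *Theor. Comput. Sci.* 297, 2003.
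- [MM81] E. W. Mayr, A. R. Meyer. The complexity of the finite containment problem for Petri nets. *J. ACM* 28, 1981.
- [Par77] W. Parry. A finitary classification of topological Markov chains and sofic systems. *Bull. London Math. Soc.* 9, 1977.
- [Sch10] Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. *MFCS*, 2010.
- [Sch16] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory* 8, 2016.
- [Sen81] E. Seneta. *Non-negative Matrices and Markov Chains*. Springer, 1981.
- [Urq99] A. Urquhart. The complexity of decision procedures in relevance logic II. *J. Symb. Log.* 64, 1999.

## A Proof of Corollary 1

*Proof.* The characterization is Theorem 1. Each radius is the largest real root of the characteristic polynomial of an integer matrix, and such roots can be compared in polynomial time [BPR06]. A rank has at most one entry per component. So all ranks can be computed and compared in polynomial time.

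A map is $2^n$-Lipschitz exactly when, for every $k$, the first $n+k$ input letters determine the first $k$ output letters. Let $x_n$ be the multiset of states at depth $n$ of $T_{s_0}$. A $2^n$-Lipschitz surjection therefore shows that $x_n$ covers $q_0$. Conversely, a cover of $q_0$ by $x_n$ extends to a total map, because $\mathcal D$ has no dead ends. The induced map on infinite words is $2^n$-Lipschitz, and it is onto by König's lemma.

If $x_n$ covers $q_0$, then $\operatorname{rk}(s_0)\ge\operatorname{rk}(q_0)$ by Theorem 1. Now assume this inequality and exponential growth. Then $s_0$ reaches a component of radius greater than $1$ whose states have rank $\operatorname{rk}(s_0)$. Some state of this component has unbounded multiplicity in the multisets $x_n$. By Theorem 1, some $x_n$ covers $q_0$. ∎

## B Proof of Corollary 2

*Proof.* Whether a given Mealy machine covers $L(\mathcal D)$ under $\mathcal E$ is an inclusion between regular languages, decidable in exponential time. A primitive recursive size bound would thus give a primitive recursive algorithm for coverability, contrary to Theorem 2.

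For the second statement, suppose that $\mathcal D$ is coverable under $\mathcal E$, and take a finite-state covering system. Run $\mathcal D$ alongside it, and replace any output that would leave $L(\mathcal D)$ by one that stays inside. This is possible because $\mathcal D$ has no dead ends. It does not affect inputs whose output was already in $L(\mathcal D)$, so the new Mealy machine maps $L(\mathcal E)$ onto $L(\mathcal D)$. The converse is immediate, and Theorem 2 gives the lower bound. ∎
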